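# The Sample Size of Informative Unbiased Estimators in Singular Problems

Claude

*Autonomous unpublished manuscript*

Liu and Brown proved that, at a singular point $F_0$ of an i.i.d. estimation problem, no estimator of fixed sample size is locally unbiased with locally bounded second moment. We extend this to every sequential estimator whose sample size $N$ has finite mean under $F_0$, and we determine how large $N$ must be there. Consider any real functional that has at least one unbiased sequential estimator with bounded second moment, and let $0<\gamma<1$. Then $E_{F_0}N^\gamma<\infty$ is achievable if and only if $\sum n^{\gamma-1}\rho(n)^2<\infty$, where $\rho(n)$ is the smallest departure of the functional from its value at $F_0$ that $n$ observations can detect. This follows from upper and lower bounds that match up to constants depending only on $\gamma$. For continuous functionals on smooth compact parametric families, we also give the exact criterion for every $\gamma\ge1$.

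*Key words and phrases.* Unbiasedness, sequential estimation, Hellinger modulus, separation rate, singular problems.

## 1. Introduction

In problems with a rate of convergence slower than $n^{-1/2}$, the useful estimators are typically biased. Liu and Brown [13] gave a general reason. If the functional is not Lipschitz in Hellinger distance at $F_0$, an estimator based on $n$ observations cannot be both unbiased and informative near $F_0$. Here "informative" means that its second moment is bounded. Later work has measured how much variance a given reduction of bias costs ([5], [14], [17]), again for a sample of given size.

Randomized debiasing ([15], [18]) gets around this obstruction. By occasionally taking a very large sample, it produces informative unbiased estimators even in singular problems. The theorem of Liu and Brown is therefore a statement about sample size, and it says only that the sample size cannot be bounded. This raises the question: *How many observations does an informative unbiased estimator need at a singular point?*

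We first prove a lower bound, valid in every i.i.d. problem, which contains Theorem 1 of [13] and shows that the expected sample size is infinite at a singular point. We then construct a matching estimator, assuming only that some informative unbiased sequential estimator exists. Together these give the main result, Theorem 3. It evaluates, up to constants, the least expected sampling cost at $F_0$ for every cost that grows no faster than a power $n^\gamma$ with $\gamma<1$. No smoothness, convexity or domination is needed. Section 3 treats $\gamma\ge1$ in smooth parametric families, Section 4 gives examples and earlier work, and Section 5 contains the proofs.

## 2. Singular problems

Let $X_1,X_2,\dots$ be i.i.d. from $F\in\mathbf F$, and let $T:\mathbf F\to\mathbf R$ be nonconstant. Fix $F_0\in\mathbf F$, write $P_0,E_0$ for probability and expectation under $F_0$, and put $\Delta(F)=T(F)-T(F_0)$. With $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, the Hellinger modulus is
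$$b(\varepsilon)=\sup\{|\Delta(F)|:F\in\mathbf F,\ H(F,F_0)\le\varepsilon\}.$$
As in [13], $F_0$ is *singular* if $b(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.

**Definition 2.1** (Informative unbiased sequential estimator). Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and by auxiliary random variables independent of the data. A *sequential estimator* $(N,Y)$ consists of a stopping time $N\ge1$, almost surely finite under every $F\in\mathbf F$, and an $\mathcal F_N$-measurable variable $Y$. We write $\mathcal E$ for the class of those with $E_FY=T(F)$ for all $F\in\mathbf F$ and
$$M(Y)=\sup_{F\in\mathbf F}E_F\big(Y-T(F_0)\big)^2<\infty .$$

**Note 1.** The local notions of [13], *l-unbiased* and *l-informative* at $F_0$, correspond to replacing $\mathbf F$ by a Hellinger ball around $F_0$. This does not change $b(\varepsilon)$ for small $\varepsilon$.

**Note 2.** The class $\mathcal E$ is nonempty whenever $T$ is bounded and has a uniformly consistent estimator. Choose bounded estimators $T_j$ of fixed sample sizes with $\sup_FE_F(T_j-T(F))^2\le8^{-j}$. Draw $J\ge1$ with $P(J=j)=2^{-j}$, and report $T_0+2^J(T_J-T_{J-1})$. This is the single-term estimator of [18].

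**Definition 2.2** (Testing modulus). Let $\rho(n)$ be the infimum of the $x\ge0$ for which some randomized test $\phi$ based on $n$ observations satisfies
$$E_0\phi\le\tfrac14,\qquad E_F\phi\ge\tfrac34\quad\text{whenever }|\Delta(F)|>x .$$
Thus $\rho$ is nonincreasing and $\rho(0)=\sup_F|\Delta(F)|$.

### 2.1. Nonexistence

**Theorem 1.** *For every $(N,Y)\in\mathcal E$ and every $n\ge1$,*
$$b\Big(\frac1{3\sqrt n}\Big)^2\le\rho(n)^2\le512\,M(Y)\,E_0\min\Big(1,\frac Nn\Big).\tag{2.1}$$

**Corollary 1.** *Suppose $\limsup_{\varepsilon\to0}b(\varepsilon)/\varepsilon=\infty$, as holds at a singular point. Then every sequential estimator that is l-unbiased and l-informative at $F_0$ has $E_0N=\infty$.*

The corollary also holds for $T$ with values in a finite-dimensional normed space, by passing to a coordinate. The case of constant $N$ gives Theorem 1 of [13].

### 2.2. The least sample size

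Inequality (2.1) suggests that $P_0(N\ge n)$ should be of order $\rho(n)^2$. This order can be reached.

**Theorem 2.** *Suppose $\mathcal E$ is nonempty. Let $\tau$ be nonincreasing on the positive integers, with $\tau(1)=1$, and suppose that for some $K\ge4$ and all $n\ge1$,*
$$\tau(2n)\ge\tau(n)/K,\qquad\rho(n)^2\le\rho(0)^2\tau(n).$$
*Then there is $(N,Y)\in\mathcal E$ with*
$$M(Y)\le11\rho(0)^2,\qquad P_0(N\ge n)\le C_K\,\tau(n)\quad(n\ge1),$$
*where $C_K$ depends only on $K$.*

*Suppose also that there are estimators $T_k$, based on $k$ observations, with $\sup_FP_F(|T_k-T(F)|>Ak^{-\alpha})\le1/4$ for all $k$, where $0<\alpha\le1/2$. Then $(N,Y)$ can be chosen so that, in addition, $\sup_FP_F(N\ge n)=O(n^{-2\alpha}\log^3n)$.*

**Definition 2.3** (Cost). A *cost of order $\gamma>0$* is a nondecreasing function $c$ on the nonnegative integers such that $c(0)=0$ and $c(n)/n^\gamma$ is nonincreasing for $n\ge1$. Put
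$$\Sigma(c)=\sum_{n\ge1}\{c(n)-c(n-1)\}\,\rho(n-1)^2 .$$

**Theorem 3.** *Suppose $\mathcal E$ is nonempty, and let $0<\gamma<1$. For every cost $c$ of order $\gamma$,*
$$C_\gamma^{-1}\,\Sigma(c)\le\inf_{(N,Y)\in\mathcal E}M(Y)\,E_0c(N)\le C_\gamma\,\Sigma(c),\tag{2.2}$$
*where $C_\gamma$ depends only on $\gamma$. The upper bound also holds for $\gamma\ge1$, and a single estimator achieves it for all costs of order at most one.*

In the usual singular problems, the criterion can be read from $b$ itself.

**Corollary 2.** *Suppose $\mathcal E$ is nonempty, $\mathbf F$ is dominated, and one of the following holds:*

(a) *$\mathbf F$ is convex and $T$ is affine;*

(b) *for some $\Lambda$ and all $\varepsilon>0$, the set $\{F\in\mathbf F:H(F,F_0)\le2\varepsilon\}$ is covered by $\Lambda$ Hellinger balls of radius $\varepsilon/4$.*

*For $0<\gamma<1$, some member of $\mathcal E$ has $E_0N^\gamma<\infty$ if and only if*
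$$\int_0^1\frac{b(\varepsilon)^2}{\varepsilon^{1+2\gamma}}\,d\varepsilon<\infty.\tag{2.3}$$
*If $b(\varepsilon)\asymp\varepsilon^q$ with $0<q<1$, then some member of $\mathcal E$ has $P_0(N\ge n)=O(n^{-q})$, and none has $P_0(N\ge n)=o(n^{-q})$.*

## 3. Regular problems

The testing modulus can be much larger than the Hellinger modulus. Theorem 3 therefore gives nonexistence in some problems without a singular point.

**Example 1** (A quadratic functional). Let $\mathbf F$ consist of the densities on $[0,1]$ with $|f(x)-f(y)|\le|x-y|^\beta$, where $0<\beta\le1$. Let $F_0$ be uniform and $T=\int f^2$. The densities are uniformly bounded, so $T$ is Hellinger Lipschitz. Also $\mathcal E$ is nonempty by Note 2.

Since $\Delta=\|f-1\|_2^2$, Ingster's $L^2$ separation rate $n^{-2\beta/(4\beta+1)}$ [10] gives $\rho(n)\asymp n^{-4\beta/(4\beta+1)}$. For $\beta<1/4$, it follows that $E_0N^\gamma<\infty$ is achievable exactly when $\gamma<8\beta/(4\beta+1)$. In particular, $E_0N$ is always infinite. For $\beta>1/4$, finite $E_0N$ is achievable.

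The lower bound in (2.2) fails for $\gamma=1$: a Bernoulli mean has $\rho(n)\asymp n^{-1/2}$ but needs only one observation. In smooth families we can say exactly what must be subtracted from the functional to repair it.

Let $\mathbf F=\{F_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbf R^d$ is compact and contains $0$. Assume that $\theta\mapsto F_\theta$ is one-to-one and Hellinger continuous, and that $F_\theta\ll F_0$. Put $g_\theta=dF_\theta/dF_0-1$, and let $L_0^p$ denote the mean-zero functions in $L^p(F_0)$.

**Definition 3.1** (Smooth family). Let $D\ge1$ be an integer and $p=2D+2$. The family is *smooth of order $D$* if
$$\|g_\theta-\Pi(\theta)\|_p=O(|\theta|^{D+1})\qquad(\theta\to0),$$
where $\Pi$ is a polynomial with coefficients in $L^p_0$, $\Pi(0)=0$, and the $d$ coefficients of its linear part (the scores) are linearly independent.

**Theorem 4.** *Let $\gamma\ge1$, let the family above be smooth of order $D=\lfloor\gamma\rfloor$, and let $t(\theta)=T(F_\theta)$ be continuous. Some member of $\mathcal E$ has $E_0N^\gamma<\infty$ if and only if*
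$$\sum_{j\ge0}4^{j\gamma}\sup_{\theta\in\Theta,\ |\theta|\le2^{-j}}|t(\theta)-P(\theta)-Q_j(\theta)|^2<\infty\tag{3.1}$$
*for some polynomial $P$ of degree less than $\gamma$ and some $Q_j$ of the following kind. If $\gamma$ is not an integer, $Q_j=0$. If $\gamma$ is an integer, the $Q_j$ are homogeneous polynomials of degree $\gamma$ whose coefficients have bounded variation in $j$.*

**Example 2** (A normal mean). Let $F_\theta$ be normal with mean $\theta$ and variance one, $|\theta|\le1/2$, and let $s>0$.

- For $t=|\theta|^s$ with $s$ not an even integer, $E_0N^\gamma<\infty$ is achievable exactly when $\gamma<s$.
- For $t=|\theta|/\log^s(1/|\theta|)$, finite $E_0N$ is achievable exactly when $s>1/2$. By symmetry $Q_j=0$ is best, and the terms of (3.1) are of order $j^{-2s}$. Thus continuous differentiability is not enough.
- For $t=\theta/\log^s(1/|\theta|)$, finite $E_0N$ is achievable for every $s$. Take $Q_j(\theta)=\theta/(j\log2)^s$ for $j\ge1$.

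## 4. Discussion

Unbiasedness and the moment bound hold on all of $\mathbf F$, whereas the cost is measured at $F_0$. The optimal estimator depends on $F_0$. The last part of Theorem 2 controls its sample size elsewhere, but we do not claim exact optimality at all points at once. For $\gamma\ge1$ outside the families of Section 3, Theorems 1 and 3 give a necessary condition and a sufficient condition, and these need not coincide.

### 4.1. Examples on singular problems

**Example 3** (A density at a point). In the family of Example 1, take $T=f(1/2)$. Then $b(\varepsilon)\asymp\varepsilon^q$ with $q=2\beta/(2\beta+1)$, and Corollary 2(a) applies. Every informative unbiased estimator has $E_0N^q=\infty$. Kernel estimators have uniform rate $n^{-q/2}$, so Theorem 2 gives a member of $\mathcal E$ with $P_0(N\ge n)=O(n^{-q})$ and $\sup_FE_FN^\gamma<\infty$ for all $\gamma<q$.

**Example 4** (A normal mixture). Consider estimating $\mu\in[0,1]$ from the equal mixture of unit-variance normal laws with means $\pm\mu$, as in [13], and let $F_0$ correspond to $\mu=0$. The Fisher information for $\mu^2$ is bounded and $H(F_\mu,F_0)\asymp\mu^2$. Hence Corollary 2(b) applies with $q=1/2$. The best order of $P_0(N\ge n)$ is $n^{-1/2}$, and $E_0\sqrt N$ is always infinite.

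### 4.2. Relation to other works

Doss and Sethuraman [7] showed, under $L^2$ conditions, that the variance diverges as the bias is removed when no unbiased estimator exists. After [13], Low [14] found the bias–variance trade-off for linear functionals in Gaussian noise, and Pfanzagl [17] gave an asymptotic bound for general functionals. Hirano and Porter [8] ruled out locally asymptotically unbiased estimation of nondifferentiable functionals. Derumigny and Schmidt-Hieber [5] developed general nonasymptotic trade-off inequalities. These results concern experiments of given size.

For sequential sampling, Wolfowitz [20] proved an information inequality under regularity conditions. DeGroot [4] judged unbiased binomial plans at one specified parameter value, as we do. It is known that moments of $N$ force smoothness of a function of a mean; see Nacu and Peres [16] and the discussion in [3].

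The closest two-sided result is that of Holtz, Nazarov and Peres [9]. They characterize noninteger Hölder smoothness of $f$ by the tail of the number of $p$-coins needed to simulate an $f(p)$-coin. That theorem concerns Bernoulli data, binary output and bounds holding at all $p$. Theorem 3 covers arbitrary families and functionals, at one point. The preprint [21] gives exact summability conditions for unbiased estimation in two families of nested expectations, and shows that adaptive stopping can outperform preassigned stopping there.

The randomly truncated telescoping sum used for Theorem 2 is that of McLeish [15] and Rhee and Glynn [18]. See [19] for data-dependent randomization and [1] for smooth functions of a mean. The usual calculation gives $E_FN^\gamma<\infty$ when $\sum_j2^{j\gamma/2}R(2^j)<\infty$, where $R(n)$ is a uniform root mean squared error. Theorem 3 replaces $R$ by the local quantity $\rho$, replaces summability by square summability, and proves the resulting condition necessary for $\gamma<1$. The new step is to let tests of $F_0$ set the truncation probabilities, while shrinking the successive estimates toward $T(F_0)$. The comparison of $\rho$ with $b$ is classical ([6], [11], [12]).

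## 5. Proofs

**Proof of Theorem 1.** If $H(F,F_0)\le1/(3\sqrt n)$, the $n$-fold products are within total variation distance $\sqrt n\,H(F,F_0)\le1/3$. No test then has $E_0\phi\le1/4$ and $E_F\phi\ge3/4$. Hence $|\Delta(F)|\le\rho(n)$, which is the first inequality.

Put $M=M(Y)$ and $\lambda=E_0\min(1,N/n)$. If $\lambda>1/8$, then $\rho(n)^2\le\rho(0)^2\le M\le8M\lambda$. Otherwise let
$$m=\lfloor1/(8\lambda)\rfloor\ge1/(16\lambda),\qquad s=\sqrt{8M/m}.$$
Run the estimator $m$ times in succession, with fresh observations and fresh randomization. This gives i.i.d. pairs $(N_i,Y_i)$; let $\bar Y$ be the average of the $Y_i$. Reject $F_0$ if $\sum N_i>n$, or if $\sum N_i\le n$ and $|\bar Y-T(F_0)|>s$. This test uses only the first $n$ observations.

By Markov's inequality,
$$P_0\Big(\sum N_i>n\Big)\le P_0\Big(\sum\min(1,N_i/n)\ge1\Big)\le m\lambda\le\tfrac18 .$$
By Chebyshev's inequality, $P_F(|\bar Y-T(F)|>s)\le1/8$ for every $F$. So the test has level at most $1/4$, and it has power at least $7/8$ whenever $|\Delta(F)|>2s$. Therefore $\rho(n)^2\le4s^2\le512M\lambda$. □

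**Proof of Corollary 1.** Apply (2.1) on a small Hellinger ball. If $E_0N<\infty$, its right side is $O(1/n)$. Since $b$ is monotone, $b(\varepsilon)=O(\varepsilon)$. □

**Proof of Theorem 2.** Since $\mathcal E$ is nonempty, $0<\rho(0)<\infty$. We may assume $T(F_0)=0$ and $\rho(0)=1$. Put $\tau_j=\tau(2^j)$ and $\delta=1/(4K)$, and fix an integer $r$ with $e^{-r/8}\le\delta$.

Divide the data into consecutive blocks, block $j\ge0$ having $r2^j$ observations. Each block will supply a test and an estimate. All auxiliary randomizations below are independent.

*Step 1: the tests.* Since $\rho(2^l)^2<2\tau_l$, there is a test $\phi_l$ on $2^l$ observations with level at most $1/4$ and power at least $3/4$ whenever $\Delta^2>2\tau_l$. For each $l\le j$, cut block $j$ into $r2^{j-l}$ pieces of length $2^l$ and apply $\phi_l$ to each piece. Say that block $j$ *rejects* if, for some $l$, at least half of the pieces reject. Otherwise it *accepts*.

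By Hoeffding's inequality, the vote with index $l$ errs with probability at most $\delta^{2^{j-l}}\le\delta^{j-l+1}$. Thus
$$P_0(\text{block }j\text{ rejects})\le2\delta=\frac1{2K},\tag{5.1}$$
$$P_F(\text{block }j\text{ accepts})\le\delta^{j-l+1}\qquad\text{if }l\le j\text{ and }\Delta(F)^2>2\tau_l.\tag{5.2}$$

Put $v_{-1}=1$, and let $v_j$ be the largest of $1$ and the numbers $1/\tau_i$ over accepting blocks $i\le j$. Then $v_j\le K^j$, and $v_j$ increases to a limit $v_\infty\le\infty$. We claim that
$$E_0(1/v_j)\le2\tau_j,\qquad\Delta(F)^2E_Fv_\infty\le3\quad\text{if }\Delta(F)\ne0.\tag{5.3}$$

For the first bound, let $I$ be the number of consecutive rejecting blocks ending at block $j$. Then $1/v_j\le K^I\tau_j$. By (5.1) and independence, $P_0(I=i)\le(2K)^{-i}$. Summing over $i$ gives the bound.

For the second, let $l$ be the first index with $\Delta^2>2\tau_l$. If there is none, then $v_\infty\le2/\Delta^2$. Otherwise $l\ge1$, and (5.2) gives
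$$E_Fv_\infty\le\frac1{\tau_{l-1}}+\sum_{j\ge l}\frac{\delta^{j-l+1}}{\tau_j}\le\frac1{\tau_{l-1}}\sum_{i\ge0}(K\delta)^i\le\frac8{3\Delta^2}.$$

*Step 2: the estimates.* We construct from block $j$ an interval $[z_j-e_j,z_j+e_j]$, with $e_j\ge2^{-j}$, such that under every $F$
$$P_F(|z_j-\Delta|>e_j)\le4\delta^{j+1},\qquad e_j\to0\ \text{ almost surely}.\tag{5.4}$$

Fix $(N',Y')\in\mathcal E$ and write $M'=M(Y')$. Let
$$m_j=\lfloor2^{j/2}\rfloor,\qquad u_j=\Big\{\frac{(j+1)\log(1/\delta)}{2m_j}\Big\}^{1/2}.$$
Run $(N',Y')$ on each of $m_j$ disjoint pieces of block $j$ of length $m_j$. If a run stops within its piece, record $Y'$ clipped to $[-u_j^{-1/2},u_j^{-1/2}]$. Otherwise record $0$. Let $z_j$ be the average record, $\hat p_j$ the fraction of unfinished runs, and $p_j=P_F(N'>m_j)$. The moment bound gives
$$|E_Fz_j-\Delta|\le M'u_j^{1/2}+(M'p_j)^{1/2}.$$
By Hoeffding's inequality, outside an event of probability at most $4\delta^{j+1}$ we have both $|z_j-E_Fz_j|\le2u_j^{1/2}$ and $|\hat p_j-p_j|\le u_j$. So the first part of (5.4) holds with
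$$e_j=(2+M')u_j^{1/2}+\{M'(\hat p_j+u_j)\}^{1/2}+2^{-j}.$$
Since $u_j\to0$ and $p_j\to0$, the second part follows from the Borel–Cantelli lemma.

Let $\hat\Delta_j$ be the point of the interval nearest to $0$, clipped to $[-1,1]$. Always $|\Delta-\hat\Delta_j|\le2$. If the interval contains $\Delta$, then $\hat\Delta_j$ lies in the interval and between $0$ and $\Delta$, so
$$|\Delta-\hat\Delta_j|\le\min(|\Delta|,2e_j).\tag{5.5}$$

*Step 3: the estimator.* On $(0,1]$ define $\omega(x)=x^{-2}(1+\log(1/x))^{-2}$. This function decreases from $\infty$ to $1$, and
$$\int_0^1x^2|\omega'(x)|\,dx=\int_0^\infty\frac{2u}{(1+u)^3}\,du=1 .$$
Put $e^*_{-1}=1$, $e_j^*=\min(1,e_0,\dots,e_j)$, and
$$w_j=v_j+\omega(e_j^*)-1 .$$
Then $w_{-1}=1$ and $w_j\le2K^j$. By (5.4), $w_j\uparrow\infty$ almost surely under every $F$.

Draw $U$ uniformly from $(0,1)$. Observe block $0$, and after block $j$ go on to block $j+1$ if and only if $U\le1/w_j$. The total sample size $N$ is almost surely finite. With $\zeta_j=w_j\mathbf 1\{U\le1/w_j\}$, report
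$$Y=\hat\Delta_0+\sum_{j\ge0}(\hat\Delta_{j+1}-\hat\Delta_j)\,\zeta_j .$$
This involves only blocks that have been observed.

*Step 4: mean and variance.* Since $\zeta_{-1}=1$ and $\zeta_j=0$ eventually, summation by parts gives
$$Y-\Delta=\sum_{j\ge0}(\Delta-\hat\Delta_j)(\zeta_j-\zeta_{j-1}).\tag{5.6}$$
Conditionally on everything except $U$, we have $E\zeta_j=1$ and $E\zeta_i\zeta_j=w_i$ for $i\le j$. Each term of (5.6) is bounded, so the terms have mean zero and are orthogonal. Their second moments sum to
$$V=\sum_{j\ge0}E_F\big[(\Delta-\hat\Delta_j)^2(w_j-w_{j-1})\big].$$

The difference $\omega(e_j^*)-\omega(e_{j-1}^*)$ vanishes unless $e_j=e_j^*$. So, when interval $j$ contains $\Delta$, (5.5) bounds the $j$th integrand by
$$\Delta^2(v_j-v_{j-1})+4\int_{e_j^*}^{e_{j-1}^*}x^2|\omega'(x)|\,dx .$$
Otherwise the integrand is at most $8K^j$. By (5.3) and (5.4),
$$V\le3+4+32\sum_{j\ge0}K^j\delta^{j+1}\le10 .$$
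Thus (5.6) converges in $L^2$. It follows that $E_FY=\Delta(F)$ and $E_FY^2\le11$.

*Step 5: sample size.* Blocks $0,\dots,j$ contain fewer than $r2^{j+1}$ observations. Hence
$$P_F(N>r2^{j+1})\le E_F(1/w_j)\le E_F\min\{1/v_j,\ 1/\omega(e_j^*)\}.\tag{5.7}$$
Under $F_0$ this is at most $2\tau(2^j)$. The conditions $\tau(1)=1$ and $\tau(2n)\ge\tau(n)/K$ now give $P_0(N\ge n)\le C_K\tau(n)$ for all $n$.

For the last assertion, change only the intervals of Step 2. Let $z_j$ be a median of $r(j+1)$ independent copies of $T_{k_j}$, where $k_j=\lfloor2^j/(j+1)\rfloor$, and let $e_j=Ak_j^{-\alpha}+2^{-j}$. Hoeffding's inequality gives (5.4). The right side of (5.7) is then $O(2^{-2\alpha j}j^{2\alpha+2})$, uniformly in $F$. □

**Proof of Theorem 3.** Write $c'(n)=c(n)-c(n-1)$. For a cost of order $\gamma$ and $n>k\ge1$,
$$c'(n)\le\max(1,\gamma)\frac{c(n)}n\le\max(1,\gamma)\,c(k)\,k^{-\gamma}n^{\gamma-1}.$$
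Therefore, for every $s>\gamma$,
$$\sum_{n\ge1}c'(n)\min(1,k/n)^s\le\Big(1+\frac{\max(1,\gamma)}{s-\gamma}\Big)c(k).\tag{5.8}$$

Theorem 1 and $\rho(0)^2\le M(Y)$ give
$$\rho(n-1)^2\le1024\,M(Y)\,E_0\min(1,N/n)\qquad(n\ge1).$$
If $\gamma<1$, multiply by $c'(n)$, sum, and use (5.8) with $s=1$. This proves the lower bound.

For the upper bound, note that $\rho(n)\to0$ by (2.1). So there is a positive integer-valued variable $N^*$ with $P(N^*\ge n)=\rho(n-1)^2/\rho(0)^2$. Put $s=\gamma+1$ and
$$\tau(n)=E\min(1,N^*/n)^s .$$
This function satisfies the conditions of Theorem 2 with $K=\max(4,2^s)$. For the resulting estimator, (5.8) gives
$$E_0c(N)=\sum_nc'(n)P_0(N\ge n)\le C_\gamma Ec(N^*)=C_\gamma\Sigma(c)/\rho(0)^2 .$$
Also $M(Y)\le11\rho(0)^2$. The estimator depends on $\gamma$ but not on $c$, and every cost of order at most one is a cost of order one. □

**Proof of Corollary 2.** We use the following theorem of Le Cam and Birgé ([12], Chapter 16). If every member of a dominated convex set of distributions has Hellinger distance at least $\varepsilon$ from $F_0$, then there is a test of $F_0$ against that set, based on $n$ observations, with both error probabilities at most $e^{-n\varepsilon^2/2}$.

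In case (a), apply it to the two convex sets $\{F\in\mathbf F:\pm\Delta(F)>b(\varepsilon)\}$, with $\varepsilon=3/\sqrt n$. Rejecting when either test rejects shows that $\rho(n)\le b(3/\sqrt n)$.

In case (b), put $\varepsilon_l=2^lC/\sqrt n$ for $l\ge0$. Cover the shell $\{F\in\mathbf F:\varepsilon_l<H(F,F_0)\le2\varepsilon_l\}$ by at most $\Lambda$ balls of radius $\varepsilon_l/4$ that meet it. Within the distributions having densities for the dominating measure, these balls are convex, and they lie at distance at least $\varepsilon_l/2$ from $F_0$. Reject when any of the corresponding tests rejects. Both errors are at most $\Lambda\sum_l\exp(-4^lC^2/8)$, which is below $1/4$ for large $C$. Hence $\rho(n)\le b(C/\sqrt n)$.

Together with (2.1) and the monotonicity of $b$, these bounds show that $\sum n^{\gamma-1}\rho(n)^2$ converges exactly when (2.3) holds. Now apply Theorem 3.

If $b(\varepsilon)\asymp\varepsilon^q$, apply Theorem 2 with $\tau(n)=\min(1,Cn^{-q})$. Conversely, since $q<1$, a tail of order $o(n^{-q})$ would give $E_0\min(1,N/n)=o(n^{-q})$, contradicting (2.1). □

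**Proof of Theorem 4.** Assume $t(0)=0$, and let $p=2D+2$. In this proof $C$ may depend on the family, on $t$, on $\gamma$ and on a given estimator. Norms of random variables are taken under $P_0$.

*Necessity.* We use two inequalities from [2]. Let $W$ be a martingale with $W_0=0$ and increments $\chi_k$, and let $s\ge2$. Then, with constants depending only on $s$,
$$E\Big(\sum\chi_k^2\Big)^{s/2}\asymp E\max_k|W_k|^s\le C_s\Big\{E\Big(\sum E[\chi_k^2\mid\mathcal F_{k-1}]\Big)^{s/2}+\sum E|\chi_k|^s\Big\}.\tag{5.9}$$

Let $(N,Y)\in\mathcal E$ have $E_0N^\gamma<\infty$, and put $\Gamma_n=E_0\min(1,N/n)^{D+1}$. Since $\gamma<D+1$, summing geometric series gives
$$\sum_j4^{j\gamma}\Gamma_{4^j}\le CE_0N^\gamma<\infty.\tag{5.10}$$

Fix $n$ and $g\in L_0^p$ with $\|g\|_p\le n^{-1/2}$, and let $\nu=\min(N,n)$. Applying (5.9) to the partial sums of $g(X_k)$ stopped at $\nu$, and using $\nu\le\nu^{p/2}$, gives
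$$\Big\|\Big(\sum_{k\le\nu}g(X_k)^2\Big)^{1/2}\Big\|_p\le C\Gamma_n^{1/p}.$$
Now let $W_k=\sum_{i\le k}V_{i-1}g(X_i)$ with $V$ adapted, and let $\sigma\le\nu$ be a stopping time. By (5.9) and Hölder's inequality,
$$\Big\|\max_{k\le\sigma}|W_k|\Big\|_{p/m}\le C\,\Gamma_n^{1/p}\Big\|\max_{k<\sigma}|V_k|\Big\|_{p/(m-1)},\qquad1\le m\le D+1,\tag{5.11}$$
where $p/0=\infty$.

Let $S_k^{(m)}$ be the elementary symmetric polynomial of degree $m$ in $g(X_1),\dots,g(X_k)$. Then $S^{(0)}=1$ and $S_k^{(m)}=\sum_{i\le k}S_{i-1}^{(m-1)}g(X_i)$. Iterating (5.11) and using Hölder's inequality once more, we obtain, for $0\le m\le D$,
$$\Big\|\mathbf 1_B\max_{k\le\nu}|S_k^{(m)}|\Big\|_2\le C\Gamma_n^{1/2}\qquad\text{whenever }P_0(B)\le C\Gamma_n.\tag{5.12}$$
Define a continuous polynomial of degree at most $D$ on $L_0^p$ by
$$A_n(g)=\sum_{m=0}^DE_0\big[YS_\nu^{(m)}\big].$$

We first show that $A_n$ approximates $t$. Take $g=g_\theta$ with $\|g_\theta\|_p\le n^{-1/2}$. Let $Z_k=\prod_{i\le k}(1+g(X_i))$, and let $\sigma$ be the smaller of $\nu$ and the first $k$ with $Z_k>2$. The remainders $R_k^{(m)}=Z_k-\sum_{i<m}S_k^{(i)}$ obey the same recursion as the $S_k^{(m)}$, and $R^{(0)}=Z$ lies in $[0,2]$ before $\sigma$. Hence (5.11) gives
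$$\|R_\sigma^{(m)}\|_{p/m}\le C\Gamma_n^{m/p},\qquad1\le m\le D+1.$$

The event $B=\{\sigma<N\}$ is contained in $\{N>n\}\cup\{R_\sigma^{(1)}>1\}$. Thus $P_0(B)\le C\Gamma_n$, and
$$P_\theta(B)=E_0[Z_\sigma;B]\le P_0(B)+\|R_\sigma^{(1)}\|_p\,P_0(B)^{1-1/p}\le C\Gamma_n .$$
Off $B$ we have $\sigma=\nu=N$. Unbiasedness and a change of measure at the bounded time $\sigma$ give
$$t(\theta)-A_n(g_\theta)=E_\theta[Y;B]+E_0[YR_\sigma^{(D+1)};B^c]-\sum_{m=0}^DE_0[YS_\nu^{(m)};B].$$
By the Cauchy–Schwarz inequality and (5.12),
$$|t(\theta)-A_n(g_\theta)|\le C\Gamma_n^{1/2}.\tag{5.13}$$

Next we compare $A_{4n}$ with $A_n$, for any $g\in L^p_0$ with $\|g\|_p\le n^{-1/2}$. The variable $S^{(m)}_{\min(N,4n)}-S^{(m)}_{\min(N,n)}$ is $\mathcal F_{4n}$-measurable and has conditional mean zero given $\mathcal F_n$. It vanishes off $\{N>n\}$, an event of probability at most $4^{D+1}\Gamma_{4n}$. By homogeneity and (5.12), applied to $4n$ and $g/2$, its $L^2$ norm is at most $C\Gamma_n^{1/2}$. With $Y_n=E_0[Y\mid\mathcal F_n]$, it follows that
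$$|A_{4n}(g)-A_n(g)|\le C\,\|Y_{4n}-Y_n\|_2\,\Gamma_n^{1/2}.$$
Since $\sum_j\|Y_{4^{j+1}}-Y_{4^j}\|_2^2\le E_0Y^2$, (5.10) and the Cauchy–Schwarz inequality yield
$$\sup_{\|g\|_p\le2^{-j}}|A_{4^{j+1}}(g)-A_{4^j}(g)|\le a_j2^{-j\gamma},\qquad\sum_ja_j<\infty.\tag{5.14}$$

A polynomial of degree at most $D$ that is bounded by $h$ on a ball of radius $x$ is $(Ch/x)$-Lipschitz on the concentric ball of radius $x/2$, as one sees by restricting it to lines. Since $\gamma\ge1$, (5.14) shows that $A_{4^j}$ is Lipschitz on the ball of radius $2^{-j-1}$, with a constant independent of $j$.

Choose $j_0$ so that $\|g_\theta\|_p$ and $\|\Pi(\theta)\|_p$ are at most $2^{j_0-1}|\theta|$ for $|\theta|\le2^{-j_0}$. For $j\ge j_0$, put $\Psi_j=A_{4^{j-j_0}}\circ\Pi$. These are polynomials on $\mathbf R^d$ of bounded degree. Replacing $g_\theta$ by $\Pi(\theta)$ in (5.13) adds an error $O(|\theta|^{D+1})$. So (5.10) gives
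$$\sum_{j\ge j_0}4^{j\gamma}\sup_{\theta\in\Theta,\ |\theta|\le2^{-j}}|t(\theta)-\Psi_j(\theta)|^2<\infty .$$

By (5.14), each coefficient of degree $m$ in $\Psi_{j+1}-\Psi_j$ is at most $a_j'2^{j(m-\gamma)}$ in absolute value, where $\sum a'_j<\infty$. In $\Psi_j$, replace each coefficient of degree $m<\gamma$ by its limit, and each coefficient of degree $m>\gamma$ by zero. With $\kappa=|m-\gamma|>0$, one such replacement changes $\Psi_j$ on $|\theta|\le2^{-j}$ by at most
$$C2^{-j\gamma}\Big(2^{-\kappa j}+\sum_ia_i'2^{-\kappa|i-j|}\Big).$$
The factor in parentheses is summable in $j$. The coefficients of degree $m=\gamma$, if any, have bounded variation. This proves (3.1).

*Sufficiency.* We split $t$ into three parts and estimate them separately.

Truncate, center and rescale the scores to obtain a statistic $\xi$ with values in $[-1,1]^d$, mean zero under $F_0$, and an invertible covariance matrix $J$ with the scores. Put $\eta=\eta(\theta)=E_\theta\xi$. Up to an error $O(|\theta|^{D+1})$, $\eta$ is a polynomial in $\theta$ with linear part $J\theta$. Inverting this expansion gives a polynomial $\tilde P$ such that
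$$L_0(\theta):=\tilde P(\eta(\theta))=P(\theta)+O(|\theta|^{D+1}).$$
Being a polynomial in means of bounded statistics, $L_0$ has a bounded unbiased estimator of fixed sample size.

If $\gamma$ is not an integer, put $L_1=0$. Otherwise let $G_j=(Q_j-Q_{j-1})\circ J^{-1}$, with $Q_{-1}=0$. Choose a summable sequence $a_j>0$ bounding the absolute coefficients of $G_j$. Define
$$h_j(x)=\int_0^x(1-y^2)^{4^j}dy,\qquad|x|\le1 .$$
Then $|h_j(x)|\le\min(|x|,2^{-j})$ and $|h_j(x)-x|\le4^j|x|^3$.

The majority of $2\cdot4^j+1$ independent signs of mean $x$ has mean $h_j(x)/h_j(1)$. Indeed, the derivative of this mean is proportional to the probability of a tie among $2\cdot4^j$ signs, and hence to $(1-x^2)^{4^j}$. By randomization, one observation yields a sign whose mean is any chosen coordinate of $\eta$. Products of $\gamma$ independent majorities therefore give an unbiased estimator $W_j$ of $G_j(h_j(\eta))$, where $h_j$ acts coordinatewise. It uses at most $C4^j$ observations, and $|W_j|\le Ca_j2^{-j\gamma}$.

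Draw the index $j$ with probability $q_j$ proportional to $a_j4^{-j\gamma}$, and report $W_j/q_j$. This estimator is unbiased for the continuous function
$$L_1(\theta)=\sum_jG_j(h_j(\eta(\theta))).$$
Its second moment, and the $\gamma$th moment of its sample size, are at most $C\sum a_j$. Since $\sum_{j\le k}G_j(\eta)=Q_k(J^{-1}\eta)$ and $J^{-1}\eta=\theta+O(|\theta|^2)$, we have for $|\theta|\le2^{-k}$
$$|L_1(\theta)-Q_k(\theta)|\le C2^{-k\gamma}\Big(2^{-k}+\sum_ja_j2^{-|j-k|}\Big).$$

In either case, the continuous function $L_2=t-L_0-L_1$ satisfies $L_2(0)=0$ and
$$\sum_k4^{k\gamma}\sup_{\theta\in\Theta,\ |\theta|\le2^{-k}}L_2(\theta)^2<\infty.\tag{5.15}$$
If $L_2$ vanishes identically, we are done. Otherwise we apply Theorem 3 to it.

For each $x>0$, compactness gives finitely many events whose probabilities uniformly separate all pairs with $|\theta-\theta'|\ge x$. Their empirical frequencies yield a uniformly consistent estimator $\hat\theta_n$ with values in $\Theta$. By Note 2, $L_2$ has an informative unbiased sequential estimator.

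Choose $x>0$ so that $|\eta(\theta)|\ge|\theta|/C$ for $|\theta|\le x$. Reject $F_0$ if $|\hat\theta_n|>x/2$, or if the sample mean of $\xi$ has norm greater than $\sqrt{8d/n}$. For large $n$, Chebyshev's inequality shows that this test has level at most $1/4$, and power at least $3/4$ whenever $|\theta|>C'/\sqrt n$, for a suitable constant $C'$. So the testing modulus of $L_2$ is at most $\sup_{|\theta|\le C'/\sqrt n}|L_2(\theta)|$ for large $n$.

By (5.15), $\Sigma(c)$ is finite for the functional $L_2$ and the cost $c(n)=n^\gamma$. The upper bound of Theorem 3 gives an informative unbiased estimator of $L_2$ with $E_0N^\gamma<\infty$. Run the estimators of $L_0$, $L_1$ and $L_2$ in succession and add their outputs. □
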